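# Safe Handover under Nested $p$-choose-$r$ Counting Constraints: Castelnuovo–Mumford Regularity Sets the Optimal Delay Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how a team can pass its duties to prescribed agents without violating a nested $p$-choose-$r$ constraint on the numbers of agents in disjoint regions. The combinatorial control barrier function filter can block such a handover on an open set of states. We consider $N$ decoupled control-affine agents in compact convex workspaces, each able to reach and hold every region in bounded time. If $N>1+\sum_g(r_g-1)$, where the $r_g$ are the thresholds in the logic, an explicit Lipschitz controller of polynomial cost preserves the exact safe set and completes the handover from almost every safe state.

We then determine the best possible delay, assuming that $N$ exceeds the sum of the largest quotas of the regions and that the constraint is not a single quota. Let trajectories separate at most at a rate $\lambda$ that exceeds the agents' own Lipschitz constant. The optimal decay exponent of the volume of unfinished initial states is then exactly $(N-\operatorname{reg})\lambda$, where $\operatorname{reg}$ is the Castelnuovo–Mumford regularity of the monomial ideal of safe occupancies. For tree-shaped logic, $\operatorname{reg}=1+\sum_g(r_g-1)$ and the explicit controller attains this exponent.

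For planar single integrators with star-shaped polygonal regions, we also give a memoryless feedback. For conjunctions of quotas, it has the fewest equilibria among safe $C^1$ stabilizers with nondegenerate interior equilibria, and this number can be exponential in $N$.

**Index Terms:** Constrained control, control barrier functions, multi-agent systems, topological methods.

## I. Introduction

Teams of robots are often required to keep enough members in each of several places while individual members come and go. Control barrier functions (CBFs) [2] enforce such requirements at the control layer. Boolean combinations of CBFs can be treated by nonsmooth analysis [3] or by smoothing [4]. Ong et al. [1] showed that nested $p$-choose-$r$ logic can be enforced exactly and continuously, with one inequality per primitive constraint. Their motivating application is task assignment, where the team must also be able to change who is on duty.

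Later work has improved the compatibility of these inequalities [5], combined them with stabilization inside a certified region of attraction [6], and built smooth barriers for counting tasks [7]. Counting constraints have also been handled by open-loop scheduling on abstractions [8]. To our knowledge, it has remained open how well a continuous controller can reassign duties from arbitrary safe states, and whether it can do so without a combinatorial blow-up.

Some obstruction is to be expected. CBF filters can create stable undesired equilibria [9], and topology restricts both navigation and safe feedback [10]–[13]. Continuous devices also need unbounded time to make discrete choices [14]. The closest control results are those of Baryshnikov [11] and Baryshnikov and Shapiro [12], who study the set that must be cut from a configuration space before it can be stabilized. The spaces that arise here are understood for conjunctions of equal quotas, through the work of Alon, Frankl and Lovász [16] and, for unit quotas, of Kozlov [17]. Nested logic requires a different tool.

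In this paper, we show that this tool is the minimal free resolution of a monomial ideal. We first construct a handover controller of polynomial cost for arbitrary nested counting logic (Theorem 1). For sufficiently large teams, we compute the homology of the space of safe allocations and show that its connectivity is determined by the regularity of the ideal (Theorem 2). For tree-shaped logic, the regularity has a closed form (Theorem 3). Together, these results give the optimal delay exponent (Theorem 4).

We finally treat memoryless feedback for planar single integrators (Theorem 5). Here the blow-up that [1] removes from the optimization reappears in the closed loop. Under the patrolling constraint of [1], a safe $C^1$ stabilizer with nondegenerate interior equilibria has at least 3499 undesired ones, and our feedback has exactly 3499.

## II. Background

We write $[p]=\{1,\dots,p\}$, $\max^r$ for the $r$-th largest value, $\mathbf e_i$ for unit vectors, and $|\mathbf b|=\sum_i b_i$. Vector inequalities are componentwise. A nonempty space is *$k$-connected* if its homotopy groups vanish up to degree $k$.

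Fix a smooth nondecreasing step $\phi$ that vanishes on $(-\infty,0]$, is convex on $(-\infty,\frac12]$, and satisfies $\phi(t)+\phi(1-t)=1$. Evaluating $\phi$ counts as one operation. Define
$$\psi(t)=\lfloor t\rfloor+\phi\big(2(t-\lfloor t\rfloor)-\tfrac12\big),\qquad \omega_i(t)=\phi(1-|t-i|).$$
Then $\psi(t)=i$ within distance $\frac14$ of an integer $i$, and $\sum_{i=1}^q\omega_i=1$ on $[1,q]$. We apply $\psi$ to vectors componentwise.

### A. Combinatorial CBFs for teams

Consider $N$ agents
$$\dot{\mathbf x}_j=\mathbf f_j(\mathbf x_j)+\mathbf g_j(\mathbf x_j)\mathbf u_j,\qquad j\in[N],$$
with convex input sets and joint state $\mathbf x\in\mathbb R^n$. Agent $j$ has a compact convex workspace $\mathcal W_j$. It contains $q\ge2$ pairwise disjoint closed regions $\mathcal L_{ji}=\{h_{ji}\ge0\}$ with nonempty interiors.

**Definition 1** *(Counting Specification):* A *counting specification* is a finite acyclic network of gates with one output gate. A first-level gate $g$ is attached to a region $i_g$ and computes $\max^{r_g}\{h_{ji_g}(\mathbf x_j)\}_{j=1}^N$. Every region has at least one such gate. Every other gate computes $\max^{r_g}$ of $p_g$ earlier gates, with $1\le r_g\le p_g$. The specification is a *tree* if each region has exactly one first-level gate and each gate other than the output feeds exactly one gate.

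The output $h$ defines the safe set $\mathcal C=\{\mathbf x\in\prod_j\mathcal W_j\mid h(\mathbf x)\ge0\}$. A gate is *true* when its value is nonnegative. This depends only on the *occupancy* $\mathbf b\in\mathbb N^q$, which counts the agents in each region. The safe occupancies form an upward closed set $\mathcal U\subset\mathbb N^q$. Let $D_i$ be the largest first-level threshold at region $i$, and put
$$D=\sum_i D_i,\qquad \rho=\min\Big\{D,\ 1+\sum_g(r_g-1)\Big\},$$
where the last sum runs over all gates. Let $E$ be the number of gates plus the number of connections between gates.

The filter of [1] minimizes $\|\mathbf u-\mathbf k_{\rm d}\|^2$ subject to
$$\dot h_{ji}\ge-\alpha\big(h+|h_{ji}-h|\big)\quad\text{for all } j,i,\tag{1}$$
where $\mathbf k_{\rm d}$ is a desired controller and $\alpha$ is of extended class $\mathcal K$. If $h_{ji}$ is itself a composition, (1) is imposed on its primitives.

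### B. The handover problem

A planner selects *keepers*, labeled $1,\dots,w$, and regions $a(1),\dots,a(w)$ such that $\sum_\ell\mathbf e_{a(\ell)}$ is a minimal element of $\mathcal U$. Let $\mathcal T\subset\mathcal C$ be the set where every keeper is in its region. There, the other agents are free to follow their desired controllers.

The *handover time* $\tau(\mathbf x_0)$ is the least time after which the trajectory from $\mathbf x_0$ remains in $\mathcal T$. We set $\tau=\infty$ if there is no such time or if the trajectory leaves $\mathcal C$.

**Example 1** *(Deadlock of the Filter):* Take single integrators, the conjunction of quotas $b_i\ge r_i$, and $\mathbf k_{{\rm d},j}=\mathbf x_j^\star-\mathbf x_j$. Let the targets of the non-keepers lie outside all regions. On $\mathcal C$, the filter projects each $\mathbf k_{{\rm d},j}$ onto a convex set containing $0$, so $\|\mathbf x_j-\mathbf x_j^\star\|$ never increases. Non-keepers that start near their targets therefore never enter a region, and no keeper can safely leave one. If two keepers start in each other's regions, then $\tau=\infty$. This happens on an open set, however many spare agents there are. •

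We require only the following single-agent capabilities.

**Assumption 1:** There are admissible feedbacks $\mathbf k_{ji}(\mathbf x_j)$ that keep $\mathcal L_{ji}$ invariant and steer all of $\mathcal W_j$ into $\mathcal L_{ji}$ within a time $T_0>0$. These feedbacks and the admissible desired controllers $\mathbf k_{{\rm d},j}(\mathbf x_j,t)$ are bounded, continuous, Lipschitz in $\mathbf x_j$, and keep $\mathcal W_j$ invariant. Their closed-loop fields are bounded, continuous, and $\lambda_0$-Lipschitz in $\mathbf x_j$.

Convex combinations of these feedbacks are admissible, and they keep the convex set $\mathcal W_j$ invariant. We quantify continuity as follows.

**Definition 2** *(Sensitivity Rate):* A controller has *sensitivity rate* $\lambda>0$ if it produces one continuous trajectory from each state in $\mathcal C$ and, for some $K\ge1$,
$$\|\mathbf x(t;\mathbf x_0)-\mathbf x(t;\mathbf x_0')\|\le Ke^{\lambda t}\|\mathbf x_0-\mathbf x_0'\|\tag{2}$$
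for all $t\ge0$ and $\mathbf x_0,\mathbf x_0'\in\mathcal C$.

This covers every static, dynamic or time-varying feedback with a $\lambda$-Lipschitz closed loop and a Lipschitz initialization.

## III. Scalable Handover Controllers

### A. Needed regions

Region $i$ is *needed* at $\mathbf b\in\mathbb N^q$ if a path of false gates leads from a first-level gate of region $i$ to the output. A list of regions is a *chain* if each entry is needed at the occupancy formed by the earlier entries.

**Lemma 1** *(Chains):*

(a) $\mathbf b\notin\mathcal U$ if and only if some region is needed at $\mathbf b$.

(b) If $i$ is not needed at $\mathbf b$, $\mathbf b'\ge\mathbf b$, and $\mathbf b'+\mathbf e_i\in\mathcal U$, then $\mathbf b'\in\mathcal U$.

(c) Every chain has length at most $\rho$.

(d) The list $a(1),\dots,a(w)$ is a chain.

*Proof.* A false gate above the first level has a false input, which gives (a).

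If (b) failed, adding $\mathbf e_i$ to $\mathbf b'$ would switch the output, and hence a whole path of gates starting at region $i$. These gates are false at $\mathbf b'$, so they are false at $\mathbf b$, a contradiction. Minimality of the assignment and (b) give (d).

For (c), a needed region has $b_i<D_i$, so the length is at most $D$. Let $m_g$ count the true inputs of $g$, with $m_g=b_{i_g}$ at the first level. Consider
$$\sum_g\min\{m_g,r_g-1\}+\mathbf 1[\mathbf b\in\mathcal U].$$
Add an agent to a needed region and follow its path of false gates. Either the first gate that stays false gains an input, or the output becomes true. No term decreases, so the sum grows by at least one. It never exceeds $1+\sum_g(r_g-1)$. ∎

We extend this notion to real $\mathbf b\ge0$. Put $v_g=\phi(m_g-r_g+1)$, where $m_g$ is $b_{i_g}$ at the first level and the sum of the input values $v_{g'}$ otherwise. Then define
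$$\zeta_{\rm out}=1-v_{\rm out},\qquad \zeta_g=(1-v_g)\,\phi\Big(\sum_{g'\text{ fed by }g}\zeta_{g'}\Big),\qquad \nu_i(\mathbf b)=\phi\Big(\sum_{g:\,i_g=i}\zeta_g\Big).$$
The functions $\nu_i$ are smooth, nonincreasing and $[0,1]$-valued, and together they cost $O(E)$ operations. At integer $\mathbf b$, $\nu_i$ equals $1$ if $i$ is needed and $0$ otherwise.

### B. Continuous plans

An *allocation* is a point $\mathbf y\in[1,q]^N$. Agent $j$ occupies region $i$ if $y_j=i$, and it is in transit if $y_j$ is not an integer. The allocations with occupancy in $\mathcal U$ form a subcomplex $X$ of the unit cubical grid. Its skeleton $X^{(k)}$ consists of those with at most $k$ agents in transit.

Two allocations are *linked* if the agents with the same integer value in both already satisfy the specification. The segment between them then lies in $X$.

**Definition 3** *(Plan):* A *plan of order $s\in[N]$ and length $M$* is a sequence of Lipschitz maps $P_0=\mathrm{id},P_1,\dots,P_M$ from $[1,q]^N$ to itself with the following property. For every $\mathbf y\in X^{(s-1)}$, consecutive points $P_k(\mathbf y)$ are linked, and $P_M(\mathbf y)_\ell=a(\ell)$ for all $\ell\in[w]$.

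A plan thus tolerates $s-1$ agents in transit. The difficulty is that, by continuity, one such agent may cause many others to move only part of the way. We prevent this by giving every observer its own staggered copy of each coordinate. The device is borrowed from metastability-containing circuits [15].

**Proposition 1** *(Explicit Plan):* If $N>\rho$, there is a plan of order $N-\rho$ and length $3w\le3\rho$ that can be evaluated in $O(\rho N(N+E))$ operations.

*Proof.* For an observer $j\in[N]$, define
$$\chi^j_i(t)=\phi\big(j-4N|t-i|\big),\qquad \gamma^j(t)=\lfloor t\rfloor+\phi\big(N(t-\lfloor t\rfloor)-j+1\big).$$
At an integer $i$ we have $\boldsymbol\chi^j(i)=\mathbf e_i$ and $\gamma^j(i)=i$. Moreover, $\chi_i^j(t)>0$ implies $\psi(t)=i$. For each $t$, at most one of $\psi(t),\boldsymbol\chi^1(t),\dots,\boldsymbol\chi^N(t)$ is non-integral. Likewise, at most one $\gamma^j(t)$ is non-integral.

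The plan has rounds $\ell=1,\dots,w$. Round $\ell$ receives $\mathbf y\in X$ with at least $\rho+1$ integer coordinates and with $y_m=a(m)$ for $m<\ell$. For $j>\ell$, put
$$\mathbf b^j=\sum_{m<\ell}\mathbf e_{a(m)}+\sum_{m>j}\boldsymbol\chi^j(y_m),\qquad \eta_j=\sum_i\omega_i(\psi(y_j))\,\nu_i(\mathbf b^j).$$
The round makes three moves, each leaving the unlisted coordinates unchanged:
$$y_j'=\psi(y_j)\ \ (j>\ell),\qquad y_j''=\eta_jy_j'+(1-\eta_j)\gamma^j(y_\ell)\ \ (j>\ell),\qquad y_\ell'''=a(\ell).$$
In words, agents that are not needed go to relieve keeper $\ell$, which then leaves for its own region. These formulas are Lipschitz on the whole cube.

*First move.* It fixes all integer coordinates, so $\mathbf y$ and $\mathbf y'$ are linked.

*Second move.* Call $j>\ell$ a *mover* if $y_j'$ is an integer and $\eta_j<1$. For $j\ge\ell$, let $\hat{\mathbf b}^j$ be the occupancy in $\mathbf y'$ of the agents $m<\ell$ and $m>j$. Since $\mathbf b^j\le\hat{\mathbf b}^j$, the region of a mover $j$ is not needed at $\hat{\mathbf b}^j$.

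Delete the movers in increasing order. When $j$ is deleted, all agents counted in $\hat{\mathbf b}^j$ are still present, so the occupancy stays safe by Lemma 1(b). Hence $\mathbf y'$ and $\mathbf y''$ are linked.

*Third move.* We must show that $\mathbf y''$ is safe without agent $\ell$. This is clear if $y_\ell$ is not an integer. Otherwise, list the agents with integer coordinates in $\mathbf y$ in the order $1,\dots,\ell-1,N,N-1,\dots,\ell$. The list has more than $\rho$ entries. By Lemma 1(c) and (d), some listed agent $j\ge\ell$ is in a region that is not needed at the occupancy of its predecessors.

- If $j=\ell$, its region is not needed at $\hat{\mathbf b}^\ell$. It can therefore be deleted before the movers.
- If $j>\ell$, then $\mathbf b^j$ dominates the occupancy of its predecessors, so $\eta_j=0$. Thus $j$ is a mover with $y_j''=y_\ell$, and it replaces agent $\ell$.

*The next round.* A coordinate $y_j'''$ can be non-integral only if $j>\ell$ and one of $\psi(y_j)$, $\boldsymbol\chi^j(y_m)$ with $m>j$, or $\gamma^j(y_\ell)$ is non-integral. Each non-integer coordinate of $\mathbf y$ causes at most one such event, and integer coordinates cause none. So $\mathbf y'''$ again has at least $\rho+1$ integer coordinates.

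Each round costs $O(N(N+E))$ operations, and $w\le\rho$ by Lemma 1. ∎

### C. From plans to feedback

Fix a plan of order $s$ and length $M$. Let $H(\mathbf y,\sigma)=P_k(\mathbf y)$ for $\sigma\in[2kT_0,(2k+1)T_0]$ and $0\le k\le M$. Interpolate linearly between these intervals and extend constantly beyond them.

Choose smooth maps $\pi_j$ from the state space of agent $j$ to $[1,q]$ that equal $i$ on a neighborhood of $\mathcal L_{ji}$. By Sard's theorem, after a reparametrization of $[1,q]$ fixing the integers, the half-integers are regular values. Write $\boldsymbol\pi=(\pi_j)_j$ and define
$$d(t)=2\operatorname{dist}(t,\mathbb Z+\tfrac12),\qquad \bar d(\boldsymbol\theta)=\max^{N-s+1}\{d(\theta_j)\}_{j=1}^N.$$
Let $F$ be the $1$-Lipschitz scalar field that points to the nearest integer and has magnitude $\operatorname{dist}(t,\frac12\mathbb Z)$. The controller has $N+1$ states:
$$\begin{aligned}
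\dot\theta_j&=\lambda\,\phi(-\lambda\sigma)F(\theta_j), &&\theta_j(0)=\pi_j(\mathbf x_j(0)),\\
\dot\sigma&=\phi\big(4\bar d(\boldsymbol\theta)-2\big), &&\sigma(0)=-2/\lambda,\\
\mathbf u_j&=(1-\kappa_j)\sum_i\omega_i\big(H_j(\psi(\boldsymbol\theta),\sigma)\big)\mathbf k_{ji}+\kappa_j\mathbf k_{{\rm d},j}.
\end{aligned}\tag{3}$$
Here $\kappa_j=0$ for keepers and $\kappa_j=\phi(\sigma/T_0-2M-1)$ for the others. Each $\theta_j$ decides on a region. The order statistic $\bar d$ starts the plan once any $N-s+1$ agents have decided.

**Theorem 1** *(Safe Handover):* Let Assumption 1 hold, let $\lambda>\lambda_0$, and take a plan of order $s$ and length $M$. The Lipschitz controller (3) uses admissible inputs, keeps every trajectory starting in $\mathcal C$ inside $\mathcal C$, and has sensitivity rate $\lambda$. Moreover,
$$\tau(\mathbf x_0)\le\frac1\lambda\Big(2+\ln\frac1{\bar d(\boldsymbol\pi(\mathbf x_0))}\Big)+(2M+2)T_0,\tag{4}$$
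and after the time on the right all non-keepers apply their desired controllers. Consequently, for a constant $C$,
$$\operatorname{vol}\{\mathbf x_0\in\mathcal C\mid\tau(\mathbf x_0)>t\}\le Ce^{-s\lambda t}.\tag{5}$$
If $N>\rho$, this holds with $s=N-\rho$ and $M=3w$, at a cost of $O(\rho N(N+E))$ operations beyond evaluating the single-agent feedbacks.

*Proof.* *Timing.* While $\sigma\le-1/\lambda$, each $d(\theta_j)$ solves $\dot d=\lambda\min\{d,1-d\}$, and hence so does $\bar d$. From a value $d_0>0$, the level $\frac34$ is reached within time $\lambda^{-1}\ln(1/d_0)$. At most $\lambda^{-1}\ln2$ of this time is spent above $\frac12$, and only then can $\sigma$ increase. Therefore $\bar d\ge\frac34$ before $\sigma$ reaches $-1/\lambda$, and $\dot\sigma=1$ from then on.

For $\sigma\ge0$, the state $\boldsymbol\theta$ is frozen and $\mathbf y=\psi(\boldsymbol\theta)$ has at least $N-s+1$ integer coordinates. An agent starting in region $i$ has $\theta_j\equiv i$. Thus $\mathbf y\in X^{(s-1)}$.

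*Safety.* While $\sigma\le T_0$, every initial occupant of a region applies the feedback of that region and stays there. At $\sigma=(2k+1)T_0$, each agent with an integer value in $P_k(\mathbf y)$ has applied the corresponding feedback for time $T_0$, so it is in that region. For $k<M$, those with the same value in $P_{k+1}(\mathbf y)$ stay until $\sigma=(2k+3)T_0$, and they satisfy the specification. From $\sigma=(2M+1)T_0$ on, the keepers hold their regions. This proves safety and (4).

*Volume.* The half-integers are regular values of $\pi_j$, so $\{\mathbf x_j\in\mathcal W_j\mid d(\pi_j(\mathbf x_j))<\varepsilon\}$ has volume $O(\varepsilon)$. If $\bar d<\varepsilon$, then at least $s$ agents lie in such sets. Hence (4) gives (5).

*Sensitivity.* Let $\hat{\boldsymbol\theta}(t)$ solve the first equation of (3) without the factor $\phi(-\lambda\sigma)$. It is $O(e^{\lambda t})$-Lipschitz in $\mathbf x_0$. By the timing argument, $\dot\sigma=\phi(4\bar d(\hat{\boldsymbol\theta})-2)$, so the same bound holds for $\sigma(t)$. Since $\dot\sigma=1$ whenever $\phi(-\lambda\sigma)<1$,
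$$\boldsymbol\theta(t)=\hat{\boldsymbol\theta}\Big(t-\int_{-\infty}^{\sigma(t)}\big(1-\phi(-\lambda v)\big)\,dv\Big).$$
The speed of $\hat{\boldsymbol\theta}$ is bounded, so $\boldsymbol\theta(t)$ is also $O(e^{\lambda t})$-Lipschitz in $\mathbf x_0$. The weights in $\mathbf u_j$ are Lipschitz in $(\boldsymbol\theta,\sigma)$. Grönwall's inequality and $\lambda>\lambda_0$ now give (2). ∎

The Lipschitz constant of the explicit plan may grow exponentially with $w$ and with the depth of the logic. This affects $K$ in (2), but not the rate $\lambda$, the bound (4), or the operation count.

## IV. Regularity and Optimal Delay

We now determine the largest possible exponent in (5).

**Lemma 2** *(Plans and Connectivity):* A plan of order $s$ exists if and only if $X$ is $(s-1)$-connected.

*Proof.* The complex $X$ is $(s-1)$-connected exactly when the inclusion $X^{(s-1)}\to X$ is null-homotopic. Linear interpolation of a plan deforms this inclusion into the cube $\{y_\ell=a(\ell),\ \ell\in[w]\}\subset X$, which is contractible.

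Conversely, take a homotopy from the inclusion to a vertex of this cube. Sample it at maps $G_0,\dots,G_m$ with consecutive sup-distances below $\frac18$. Approximate each $G_k$ within $\frac18$ by a Lipschitz self-map $\tilde G_k$ of $[1,q]^N$. The integer coordinates of $G_k(\mathbf y)$ are retained by both $\psi(\tilde G_k(\mathbf y))$ and $\psi(\tilde G_{k+1}(\mathbf y))$. Thus $\mathrm{id},\psi\circ\tilde G_0,\dots,\psi\circ\tilde G_m$ is a plan. ∎

### A. The ideal of a specification

For a field $\mathbb K$, the monomials $z^{\mathbf b}$ with $\mathbf b\in\mathcal U$ span an ideal $I$ of $R=\mathbb K[z_1,\dots,z_q]$. Define the simplicial complex
$$\Delta_{\mathbf b}=\Big\{J\subseteq[q]\ \Big|\ \mathbf b-\sum_{i\in J}\mathbf e_i\in\mathcal U\Big\}.$$
By [19, Thm. 1.34], the minimal free resolution of $I$ has $k$-th term $\bigoplus_{\mathbf b}R(-\mathbf b)^{\beta_{k,\mathbf b}}$, where
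$$\beta_{k,\mathbf b}=\dim\tilde H_{k-1}(\Delta_{\mathbf b};\mathbb K).$$
If some $b_i>D_i$, then $\Delta_{\mathbf b}$ is void or a cone. Hence $\beta_{k,\mathbf b}\ne0$ implies $|\mathbf b|\le D$.

**Definition 4** *(Regularity):* The *regularity* of the specification is the largest Castelnuovo–Mumford regularity of $I$ over all fields:
$$\operatorname{reg}=\max\big\{|\mathbf b|-k\ \big|\ \beta_{k,\mathbf b}\ne0\text{ for some }\mathbb K\big\}.$$

The building blocks of $X$ are the complexes $X_N(\mathbf b)$ of allocations with occupancy at least $\mathbf b$. The next lemma follows the induction used for unit quotas in [17] and in Meshulam's appendix to it.

**Lemma 3** *(Conjunctions):* If $s=N-|\mathbf b|\ge0$, then $X_N(\mathbf b)$ is $(s-1)$-connected and has dimension at most $s$. Let $\mu_N(\mathbf b)$ be the rank of its reduced homology in degree $s$, and let $k$ count the nonzero entries of $\mathbf b$. Then $\mu_N(\mathbf b)=0$ for $k\le1$. For $k\ge2$,
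$$\mu_N(\mathbf b)\ge(k-1)^s\Big(\frac{|\mathbf b|!}{\prod_i b_i!}-1\Big)>0.\tag{6}$$

*Proof.* At most $s$ agents can be in transit, which bounds the dimension. For $\mathbf b=0$ the complex is a cube. For $s=0$ it consists of $|\mathbf b|!/\prod_ib_i!$ points.

Otherwise, $X_N(\mathbf b)$ is the union, over the $k$ regions with $b_i>0$, of the complexes
$$\big([1,q]\times X_{N-1}(\mathbf b)\big)\cup\big(\{i\}\times X_{N-1}(\mathbf b-\mathbf e_i)\big).$$
Each deformation retracts to $X_{N-1}(\mathbf b-\mathbf e_i)$, which is $(s-1)$-connected by induction. Any two meet in $[1,q]\times X_{N-1}(\mathbf b)$, which is $(s-2)$-connected. The van Kampen, Mayer–Vietoris and Hurewicz theorems show that the union is $(s-1)$-connected. Comparing Euler characteristics gives
$$\mu_N(\mathbf b)=(k-1)\mu_{N-1}(\mathbf b)+\sum_{i:\,b_i>0}\mu_{N-1}(\mathbf b-\mathbf e_i),$$
and the remaining claims follow by induction. ∎

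We call the specification a *single quota* if $\mathcal U=\{\mathbf b\mid b_i\ge r\}$ for some $i$ and $r$. In that case $X$ is contractible.

**Theorem 2** *(Topology of Counting Logic):* Let $N>D$. For every field $\mathbb K$ and integer $t$,
$$\dim\tilde H_{N-t}(X;\mathbb K)=\sum_{|\mathbf b|-k=t}\beta_{k,\mathbf b}\,\mu_N(\mathbf b).\tag{7}$$
If the specification is not a single quota and $s=N-\operatorname{reg}$, then $X$ is $(s-1)$-connected and $\tilde H_s(X;\mathbb K)\ne0$ for some field.

*Proof.* For a cell $c$ of the grid on $[1,q]^N$, let $\mathbf b(c)$ be the occupancy of its interior points. To an $\mathbb N^q$-graded $R$-module $A$, associate the chain complex
$$\mathsf C_m(A)=\bigoplus_{\dim c=m}A_{\mathbf b(c)}\quad(m\ge0),\qquad \mathsf C_{-1}(A)=A_{(N,\dots,N)}.$$
Each facet of $c$ has occupancy $\mathbf b(c)+\mathbf e_i$ for some $i$. The corresponding component of the differential is multiplication by $z_i$, with the cellular sign. Vertices map to degree $-1$ through the monomial of the appropriate degree.

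The functor $\mathsf C$ is exact. Moreover, $\mathsf C(I)$ and $\mathsf C(R(-\mathbf b))$ are the augmented cellular complexes of $X$ and $X_N(\mathbf b)$. Applying $\mathsf C$ to the minimal resolution of $I$ therefore gives a double complex with total homology $\tilde H_*(X;\mathbb K)$.

Give a summand $R(-\mathbf b)$ in homological degree $k$ the *weight* $|\mathbf b|-k$. By minimality, the differential of the resolution lowers $|\mathbf b|$ by at least one. The summands of weight at most $t$ thus form a subcomplex.

By Lemma 3, a summand of weight $t$ has homology only in total degree $k+N-|\mathbf b|=N-t$. The $t$-th quotient of the filtration therefore has homology only in this degree, with dimension equal to the right side of (7). Inductively, the part of lower weight has homology only in degrees above $N-t$. Connecting homomorphisms lower the degree, so they vanish. This proves (7).

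Next, take $\mathbb K$ and $(k,\mathbf b)$ attaining the regularity. Suppose that $\mathbf b$ has only one nonzero entry. Then $\Delta_{\mathbf b}$ has at most one vertex, so $k=0$ and $z^{\mathbf b}$ is a minimal generator. Since the specification is not a single quota, $I$ has another minimal generator. Hence some minimal first syzygy involves $z^{\mathbf b}$, and its degree $\mathbf b'$ satisfies $|\mathbf b'|-1\ge|\mathbf b|$. So $(1,\mathbf b')$ also attains the regularity. It has at least two nonzero entries, because a single nonzero entry forces $k=0$. In either case, (6) and (7) give $\tilde H_s(X;\mathbb K)\neq0$.

By (7), reduced homology below degree $s$ vanishes over every field, and hence over $\mathbb Z$. By the Hurewicz theorem, it remains to prove simple connectivity when $s\ge2$. The complex $X$ is the union of the $X_N(\mathbf b)$ over the minimal elements $\mathbf b\in\mathcal U$. These are simply connected because $|\mathbf b|\le\operatorname{reg}$. Their pairwise intersections $X_N(\max\{\mathbf b,\mathbf b'\})$ are connected because $N>D$, and they all contain the nonempty set $X_N(D_1,\dots,D_q)$. Van Kampen's theorem completes the proof. ∎

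Monomial resolutions are known to encode the topology of coordinate subspace arrangements [18]. In (7), they describe the allocations of a team of any size $N>D$. For trees, the regularity can be read directly from the logic; see [20] for related resolutions of substituted ideals.

**Theorem 3** *(Regularity of Trees):* A tree specification is not a single quota, and
$$\operatorname{reg}=\rho=1+\sum_g(r_g-1).$$

*Proof.* Take $\mathbf b=(D_1,\dots,D_q)$. Then $J\in\Delta_{\mathbf b}$ exactly when the output remains true after the first-level gates in $J$ fail.

For a gate $g$, let $S_g$ be the augmented chain complex of the simplex on the regions below $g$, graded by $|J|$. It is acyclic. Let $T_g$ be the subcomplex spanned by the sets $J$ that leave $g$ true. We claim that $T_g$ has nonzero homology in exactly one degree,
$$\delta_g=\sum(p_{g'}-r_{g'}),$$
where $g'$ runs over the gates above the first level in the subtree of $g$.

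At the first level, $T_g=\mathbb K$ in degree zero. Let $g$ have $p$ inputs and threshold $r$. The sets that leave at least $r$ of the first $p-1$ inputs true span a subcomplex of $T_g$. This subcomplex is acyclic, since it has the simplex of the last input as a tensor factor.

The quotient is a direct sum of $\binom{p-1}{r-1}$ tensor products, each with $r$ factors $T_{g'}$ and $p-r$ factors $S_{g'}/T_{g'}$. By induction, $S_{g'}/T_{g'}$ has nonzero homology exactly in degree $\delta_{g'}+1$. The Künneth formula proves the claim.

Thus $\beta_{\delta_{\rm out},\mathbf b}\ne0$. For a single quota, $\Delta_{\mathbf b}$ would be a cone, so that case is excluded. The numbers $p_g-1$ above the first level sum to $q-1$, and hence
$$\operatorname{reg}\ge D-\delta_{\rm out}=1+\sum_g(r_g-1)\ge\rho.$$
Conversely, regularity does not depend on $N$, so take $N>D$. Proposition 1 and Lemma 2 show that $X$ is $(N-\rho-1)$-connected. Theorem 2 then gives $\operatorname{reg}\le\rho$. ∎

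### B. The delay exponent

**Theorem 4** *(Optimal Delay):* Let Assumption 1 hold, let $N>D$ and $\lambda>\lambda_0$, and suppose the specification is not a single quota. For every controller with sensitivity rate $\lambda$, there is $c>0$ such that
$$\operatorname{vol}\{\mathbf x_0\in\mathcal C\mid\tau(\mathbf x_0)>t\}\ge c\,e^{-(N-\operatorname{reg})\lambda t}\qquad\text{for all }t\ge0.\tag{8}$$
Some controller of the form (3) satisfies the reverse inequality with another constant. For trees, the explicit plan of Proposition 1 does so.

*Proof.* Put $s=N-\operatorname{reg}$. Theorem 2 and Lemma 2 provide a plan of order $s$, so Theorem 1 gives the upper bound. Theorem 3 gives the statement about trees.

For the lower bound, choose piecewise linear paths $\iota_j:[1,q]\to\operatorname{int}\mathcal W_j$ with $\iota_j(i)\in\operatorname{int}\mathcal L_{ji}$. Put $Z=\boldsymbol\iota(X^{(s)})$, a compact polyhedron of dimension at most $s$. Choose $\delta>0$ so small that:

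- the closed $2\delta$-balls around the path $\iota_j$ lie in $\mathcal W_j$;
- the closed $2\delta$-ball around $\iota_j(i)$ lies in $\mathcal L_{ji}$;
- $\pi_j=i$ within distance $\delta$ of $\mathcal L_{ji}$.

Fix $t$ and let $\varepsilon=\delta e^{-\lambda t}/K$. Call a point *slow* if its open $\varepsilon$-ball contains no state with $\tau\le t$. We claim that $Z+\mathbf v$ contains a slow point whenever $\|\mathbf v\|\le\delta$.

Suppose not. By (2), every trajectory from $Z+\mathbf v$ then stays within $\delta$ of $\mathcal C$ on $[0,t]$ and ends within $\delta$ of $\mathcal T$. Hence
$$(\mathbf y,t')\mapsto\boldsymbol\pi\big(\mathbf x(t';\boldsymbol\iota(\mathbf y)+\mathbf v)\big)$$
is a homotopy $X^{(s)}\times[0,t]\to X$. Its initial map fixes integer coordinates, so it is linearly homotopic in $X$ to the inclusion. Its final map takes values in the cube $\{y_\ell=a(\ell),\ \ell\in[w]\}$. The inclusion is therefore null-homotopic. But it is surjective on $\tilde H_s$, which contradicts Theorem 2.

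Take a maximal $2\varepsilon$-separated set of slow points within distance $\delta$ of $Z$, and let $k$ be its size. By the claim, $k$ translates of the $2\varepsilon$-neighborhood of $-Z$ cover the ball of radius $\delta$. Each has volume $O(\varepsilon^{n-s})$, so $k\ge c'\varepsilon^{s-n}$. The $k$ open $\varepsilon$-balls around the chosen points are disjoint, lie in $\mathcal C$, and consist of states with $\tau>t$. Their total volume is at least $c''\varepsilon^s$, which is (8). ∎

The use of a noncontractible family of initial states is classical; see [10], [11], [14]. Theorem 4 identifies the resulting exponent exactly and shows that it is attained. Within Assumption 1, the factor $N-\operatorname{reg}$ does not depend on the dynamics, the shapes of the regions, or the chosen keepers. For trees, it does not even depend on the numbers $p_g$.

**Remark 1** *(Scope):* Supervisors that make discontinuous decisions can violate (2), and then (8) does not apply. Collisions between agents are not modeled. The restriction to counting logic also matters. Logic that names individual agents can encode connectivity between the solutions of a Boolean formula, which is PSPACE-complete [23]. •

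## V. Memoryless Feedback

The filter of [1] has no internal state, so we also treat that case. Let the agents be single integrators in a square $Q\subset\mathbb R^2$. Let the regions be disjoint simple polygons in $\operatorname{int}Q$, each star-shaped about an interior point. Fix a target $\mathbf x^\star\in(\operatorname{int}Q)^N$ with every keeper in the interior of its region.

We first normalize coordinates. Place and scale $Q$ so that its interior contains the discs of radius $\frac14$ around the points $\mathbf c_i=(i,0)$. Shrink each region toward its star center by a cut-off radial flow. Then translate the small copies one at a time, by compactly supported flows, until their centers are the $\mathbf c_i$. For each keeper $\ell$, apply one more diffeomorphism, supported inside its region, that moves its target to $\mathbf c_{a(\ell)}$. The agents remain fully actuated, and region $i$ is now star-shaped about $\mathbf c_i$ and lies in its disc.

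Let $\chi_i$ be a smooth $[0,1]$-valued function that is supported in the interior of region $i$ and equals $1$ near $\mathbf c_i$. Put $\epsilon_\ell=\prod_{m\le\ell}\chi_{a(m)}(\mathbf x_m)$ for $0\le\ell\le w$, and $\epsilon_\ell=0$ for $\ell>w$. Define
$$\begin{aligned}
\mathbf b^j&=\sum_{\ell<j,\ \ell\le w}\epsilon_\ell\mathbf e_{a(\ell)}+\sum_{m>j}\boldsymbol\chi(\mathbf x_m),\qquad \nu_i^j=\nu_i(\mathbf b^j),\\
\boldsymbol\gamma_j&=\mathbf x_j^\star+(1-\epsilon_{j-1})\sum_i\nu_i^j\prod_{k<i}(1-\nu_k^j)\,(\mathbf c_i-\mathbf x_j^\star),\\
\mathbf u_j&=\boldsymbol\gamma_j-\mathbf x_j+\sum_i\nu_i^j\big[1-\phi(4|x_{j,1}-i|-1)\big](\mathbf c_i-\boldsymbol\gamma_j).
\end{aligned}\tag{9}$$
This smooth feedback costs $O(NE)$ operations, apart from evaluating the coordinate changes and the $\chi_i$.

**Theorem 5** *(Fewest Equilibria):* In this planar setting, let $N>\rho$.

(a) The feedback (9) keeps $\mathcal C$ invariant and makes $\mathbf x^\star$ exponentially stable. Every state of $\mathcal C$ outside finitely many immersed submanifolds of codimension at least $N-\rho$ converges to $\mathbf x^\star$.

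(b) Let the specification be the conjunction $\mathbf b\ge\mathbf r$ of $q$ quotas. Consider any $C^1$ memoryless feedback that keeps $\mathcal C$ invariant, asymptotically stabilizes $\mathbf x^\star$, and has only nondegenerate interior equilibria in $\mathcal C$. It has at least $\mu_N(\mathbf r)$ equilibria in $\mathcal C$ besides $\mathbf x^\star$. The feedback (9) belongs to this class and has exactly that many.

*Proof.* *Invariance.* Each $\mathbf x_j+\mathbf u_j$ is a convex combination of points in $\operatorname{int}Q$. At $\mathbf x\in\mathcal C$, let $\mathbf b^\circ$ count the agents in the interiors of the regions, so that $\mathbf b^j\le\mathbf b^\circ$ for all $j$.

If $i$ is needed at $\mathbf b^\circ$, every agent in region $i$ has $\nu_i^j=1$ and $\mathbf u_j=\mathbf c_i-\mathbf x_j$. The agents on the boundaries of the other regions can all be deleted, by Lemma 1(b). Thus $\mathbf x+t\mathbf u\in\mathcal C$ for small $t\ge0$, and Nagumo's theorem gives invariance.

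*One agent.* Suppose that $\boldsymbol\nu^j$ is constantly the indicator of a set $S$ and that $\boldsymbol\gamma_j=\mathbf c_{i_0}$. The second coordinate then decays exponentially. The first obeys $\dot x=i_0-x$, except within distance $\frac12$ of some $i\in S\setminus\{i_0\}$. There, the displacement $\xi$ from $i$ toward $i_0$ satisfies
$$\dot\xi=|i-i_0|\,\phi(4|\xi|-1)-\xi.$$
This field has a hyperbolic sink at $0$. All its other zeros lie in $(\frac14,\frac12)$, where it changes sign. At such a zero the value of $\phi$ is below $\frac12$, so convexity bounds the derivative of the field below by $\xi/(\xi-\frac14)-1>0$. That zero is therefore unique and hyperbolic. The agent converges to $\mathbf c_{i_0}$, to a center indexed by $S$, or to a saddle outside all regions.

*The team.* If all keepers converge to their targets, then eventually $\epsilon_1=\dots=\epsilon_w=1$. Hence $\boldsymbol\nu^j=0$ for $j>w$, and the state converges to $\mathbf x^\star$. Near $\mathbf x^\star$ we have $\mathbf u=\mathbf x^\star-\mathbf x$.

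Otherwise, let $\ell$ be the first keeper that does not converge to its target. Eventually $\epsilon_{\ell-1}=1$, so $\boldsymbol\gamma_\ell=\mathbf c_{a(\ell)}$. After that time, agent $\ell$ never enters its region, since it would then converge to the center. Hence $\epsilon_m=0$ for $m\ge\ell$.

Consider $j=N,N-1,\dots,\ell$ in turn. Inductively, $\mathbf b^j$ is eventually a constant integer vector. It is unsafe, because otherwise $\mathbf b^\ell\ge\mathbf b^j$ would give $\boldsymbol\nu^\ell=0$ and agent $\ell$ would converge to its target. By the one-agent analysis, an agent $j>\ell$ converges to a saddle or to the center of a region needed at $\mathbf b^j$. The function $\boldsymbol\chi$ is locally constant at these points, which continues the induction. Finally, agent $\ell$ converges to a saddle or to a center other than its own.

The keepers $m<\ell$, followed in decreasing order by the agents $j>\ell$ that reach centers, form a chain with unsafe occupancy. By Lemma 1(a) and (c), this chain has length at most $\rho-1$. At least $N-\rho$ agents therefore reach saddles.

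Near the limit, all $\epsilon_m$ and all $\boldsymbol\chi(\mathbf x_m)$ are constant, so the closed loop is a product of planar fields. The limit is thus hyperbolic, with one unstable direction per saddle. There are finitely many such limits, and the stable manifold theorem proves (a).

*Counting equilibria.* Move each $\mathbf x_j$ along a segment to $(\psi(\tilde x_j),0)$, where $\tilde x_j$ is $x_{j,1}$ clipped to $[1,q]$. This homotopy preserves both $\mathcal C$ and $X\times\{0\}$, so $\mathcal C$ is homotopy equivalent to $X_N(\mathbf r)$. By Lemma 3, its Euler characteristic is $1+(-1)^s\mu_N(\mathbf r)$, where $s=N-|\mathbf r|$.

In the original coordinates, $\mathcal C$ is a compact polyhedron. For small $t>0$, the fixed points of the time-$t$ map of a feedback $\mathbf k$ are its equilibria, because periods of Lipschitz flows are bounded below [22]. The Lefschetz–Hopf theorem [21, Ch. VII] gives
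$$\sum_{\mathbf x\in\mathcal C:\ \mathbf k(\mathbf x)=0}\operatorname{sign}\det\Big(-\frac{\partial\mathbf k}{\partial\mathbf x}(\mathbf x)\Big)=1+(-1)^s\mu_N(\mathbf r).$$
The target contributes $1$, which proves the lower bound.

Here $\rho=|\mathbf r|$. At any other equilibrium of (9) in $\mathcal C$, at least $s$ agents are at saddles, and safety allows no more. Each such equilibrium is interior, hyperbolic, and contributes $(-1)^s$. There are therefore exactly $\mu_N(\mathbf r)$ of them. ∎

## VI. Patrolling Example

We apply the results to the constraint simulated in [1]. Eleven single integrators must keep at least four agents in each of two L-shaped regions. These regions are star-shaped about interior points, so proportional feedback toward those points satisfies Assumption 1 in a large square.

The logic is a tree with thresholds $4$, $4$ and $2$. Hence $\operatorname{reg}=1+3+3+1=8$. The controller (3) starts the handover once any nine agents have decided. The volume of unfinished initial states decays like $e^{-3\lambda t}$, and no controller with the same sensitivity rate has a larger exponent.

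Now replace AND by OR, so that four agents in either region suffice. The number of keepers drops from eight to four, but the regularity only drops to $7$, and the optimal exponent becomes $4\lambda$. Counting the agents off duty would have predicted $7\lambda$.

For the original constraint, $X_{11}(4,4)$ has $1584$, $7392$, $13860$ and $11550$ cells of dimensions $0$ to $3$. Its Euler characteristic is $-3498$, so $\mu_{11}(4,4)=3499$. Every feedback in the class of Theorem 5(b) has at least 3499 undesired equilibria. The feedback (9) has exactly 3499, each with three unstable directions.

## VII. Conclusion

We have shown that decoupled agents with reach-and-hold controllers can hand over nested counting duties continuously, on the exact safe set, and at polynomial cost whenever $N>\rho$. For $N>D$ and any specification other than a single quota, the regularity of a monomial ideal determines the optimal delay exponent, and the explicit controller attains it for trees. For other specifications, the optimal plan comes from a homotopy argument, and we do not know how to compute it efficiently. Overlapping regions, collision avoidance and distributed implementations remain open.
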